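# Realizing data features by shallow nets with shared weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which advantages of depth remain when shallow nets, like deep nets, may have fixed and shared weights, and only free parameters are counted. Consider nets with $n$ free parameters whose widths and weights are at most $M$. We prove that a shallow net realizes, to accuracy $\varepsilon$, only regular classes of metric entropy $O(n\log(\varepsilon^{-1}\log M))$. With a matching construction, this gives the exact rate $[n\log(n\log M)]^{-r/d}$ for $r$-smooth functions of $d$ variables, once $M$ exceeds a fixed power of $n$. The rate for two hidden layers is $(n\log M)^{-r/d}$. The two rates agree up to constants at polynomial size, while for fixed $n$ the second layer saves an exponential in size. The same holds for radial functions, with exponent $r$. Localized approximation, in contrast, needs depth already at polynomial size.

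## I. Introduction

The success of deep neural networks (deep nets) is often explained by their ability to exploit features of data, such as locality or rotation-invariance, that networks with one hidden layer (shallow nets) cannot exploit. Any such explanation depends on how the cost of a net is measured. Since practical architectures fix some weights and share others, the number of free parameters is a natural measure.

Guo, Shi and Lin [1] developed this point of view. They bounded the covering number of nets with an arbitrary fixed structure in terms of the free parameters, and drew two conclusions. Complex features, including rotation-invariance and locality, are realized better by deep nets at no additional capacity cost. For smoothness, deep and shallow nets agree up to logarithmic factors.

The shallow lower bounds behind the first conclusion, however, count neurons. In the model of [1], a shallow net may have many more neurons than free parameters. This leads to the question: *which features still need depth when shallow nets are given fixed and shared weights too?*

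Our first purpose is to measure the capacity of such shallow nets. Covering number estimates allow a free parameter to carry about $\log M$ bits, where $M$ bounds the width and the weights. We prove that in a shallow net only $O(\log(1/\varepsilon)+\log\log M)$ of these bits can be used to realize a feature to accuracy $\varepsilon$.

Our second purpose is to answer the question for three features. For smoothness and rotation-invariance we determine the approximation rates, including all logarithms. Neither feature benefits from a second layer at polynomial size, and both do at larger sizes. For locality we prove a separation at polynomial size.

Section II introduces the model and the covering number estimate. Section III treats the three features, and Section IV concludes. The proofs are in the appendices.

## II. Capacity of Shallow Nets with Shared Weights

### A. Nets with fixed structures

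Let $\mathbb I=[-1,1]$ and $x\in\mathbb I^d$. A net with $L$ hidden layers is

$$h(x)=\vec a\cdot\vec h_L(x),\qquad \vec h_k=\sigma(W_k\vec h_{k-1}+\vec b_k),\qquad \vec h_0=x.$$

Following [1], a *structure* prescribes the widths and declares each entry of $W_k,\vec b_k,\vec a$ to be either a fixed number or one of the free parameters $\theta_1,\dots,\theta_n$. A free parameter may fill many entries of one array. The structure has *size* $M\ge4$ if the widths and the absolute values of the fixed entries are at most $M$, and $\theta$ ranges over $[-M,M]^n$. We write $h_\theta$ for the resulting net. For a class $K$ of functions, put

$$E_L(K,n,M)_p:=\inf_{\text{structures}}\ \sup_{f\in K}\ \inf_{\theta}\|f-h_\theta\|_{L_p(\mathbb I^d)},$$

where the structures have $L$ hidden layers, size $M$ and at most $n\ge1$ free parameters. The structure may depend on $K$, but not on $f$.

Logarithms are to base 2. The constants $c,C$, and those implicit in $\asymp$, depend only on $d$, $\sigma$ and the regularity constants of the class under discussion. Our lower bounds use the following assumption.

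**Assumption 1.** The function $\sigma$ is Lipschitz on $\mathbb R$ and infinitely differentiable off the origin, and for some $c_1\ge1$,

$$|t^k\sigma^{(k)}(t)|\le(c_1k)^{2k}(1+|t|),\qquad t\ne0,\ k\ge1. \tag{1}$$

Our constructions use a second assumption.

**Assumption 2.** The function $\sigma$ is continuous. It is either of *rectifier type*, $|\sigma(t)-t_+|\le c_2$, or of *sigmoidal type*, $|\sigma(t)-\mathbf 1_{t>0}|\le c_2/(1+|t|)$.

Both assumptions hold for ReLU, softplus, and the logistic, hyperbolic tangent, arctan and Gompertz sigmoids. For ReLU and arctan, (1) follows by differentiation. In the other cases $\sigma''$ is holomorphic and decays exponentially in a horizontal strip, so (1) follows from Cauchy's estimate.

### B. A short review of related results

Shallow nets with $n$ neurons approximate $r$-smooth functions at the rate $n^{-r/d}$ [2]. For structures of fixed depth, [1, Theorem 2] gives the lower bound $(n\log n\log M)^{-r/d}$. Standard entropy arguments improve this to $(n\log M)^{-r/d}$ when $M\ge n$; see [3], [4] for such estimates. Deep ReLU nets are known to gain a logarithmic factor [5], [6].

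For radial functions, deep nets attain $n^{-r}$, while shallow nets with $n$ neurons cannot beat $n^{-r/(d-1)}$ [7]. The advantage of two hidden layers in localized approximation goes back to [8].

Several works count only the parameters that depend on the target. Shen, Yang and Zhang [9] showed that three such parameters give deep ReLU nets arbitrary accuracy. For $r\le1$, Zhang [10] found the sharp rate $(P\min\{n,P\})^{-r/d}$ for ReLU nets whose $P$ weights are affine functions of $n$ parameters. Liang and Chen [11] obtained sharp rates for weights shared across layers.

These constructions use additional layers to decode the parameters. We know of no corresponding sharp result for one hidden layer.

### C. Covering number estimates

Let $\mathcal N(\varepsilon,K)$ be the least number of balls of radius $\varepsilon$ in $L_1(\mathbb I^d)$ that cover $K$. For $L\in\{1,2\}$, the Lipschitz property of $\sigma$, applied layer by layer, gives

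$$\|h_\theta-h_{\theta'}\|_{L_\infty(\mathbb I^d)}\le CM^{2L}\|\theta-\theta'\|_\infty. \tag{2}$$

Discretizing $\theta$ yields the usual capacity bound: for $0<\varepsilon\le1/2$,

$$E_L(K,n,M)_1<\varepsilon\quad\Longrightarrow\quad\log\mathcal N(2\varepsilon,K)\le Cn\log(M/\varepsilon). \tag{3}$$

For shallow nets we improve (3) under a mild condition on $K$.

**Definition 1.** A class $K$ is *regular* if there are $\alpha,c_3>0$ such that every $f\in K$, extended by zero to $\mathbb R^d$, satisfies

$$\|f\|_{L_1}\le c_3,\qquad\|f(\cdot+z)-f\|_{L_1(\mathbb R^d)}\le c_3\|z\|^\alpha\quad(z\in\mathbb R^d).$$

Bounded sets of Hölder functions are regular. So are bounded sets of functions of bounded variation, which may have jumps. Our first main result is proved in Appendix A.

**Theorem 1.** *Let Assumption 1 hold, let $K$ be regular, and let $0<\varepsilon\le1/2$. If $E_1(K,n,M)_1<\varepsilon$, then*

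$$\log\mathcal N(C\varepsilon,K)\le Cn\log\frac{\log M}{\varepsilon}.$$

Thus $M$ in (3) is replaced by $\log M$. This dependence is sharp, and it separates one hidden layer from two for every regular feature of polynomial entropy.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $K$ be regular, with $\log\mathcal N(\varepsilon,K)\asymp\varepsilon^{-\lambda}$ for some $\lambda>0$. Fix $n\ge4$, and let $M_L(\varepsilon)$ be the least integer $M\ge4$ with $E_L(K,n,M)_1<\varepsilon$. Then, as $\varepsilon\to0$,*

$$\log\log M_1(\varepsilon)\asymp\varepsilon^{-\lambda}\asymp\log M_2(\varepsilon),$$

*with constants that may also depend on $n$ and $K$.*

In particular, one hidden layer and four free parameters suffice for any accuracy.

## III. Necessity of the Depth under Weight Sharing

### A. Smoothness and rotation-invariance

**Definition 2.** Let $r=r_0+v$ with $r_0\in\{0,1,\dots\}$ and $0<v\le1$. Denote by $U^r_m$ the set of functions on $\mathbb I^m$ whose derivatives of order at most $r_0$ are bounded by 1 and whose derivatives of order $r_0$ are $v$-Hölder with constant 1. The radial class on $\mathbb I^d$ is

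$$U^r_\diamond:=\{g(\|x\|^2/d):g\in U^r_1\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(K,m)$ be $(U^r_d,d)$ or $(U^r_\diamond,1)$. There is $\kappa=\kappa(d,r,\sigma)\ge1$ such that, for all $n\ge4$, $M\ge n^\kappa$ and $1\le p\le\infty$,*

$$E_1(K,n,M)_p\asymp\big[n\log(n\log M)\big]^{-r/m}.$$

*The lower bound holds for all $n\ge1$ and $M\ge4$.*

For comparison we record the rate for two hidden layers. It follows from (3) and a routine table lookup.

**Proposition 1.** *In the setting of Theorem 2, with $\kappa$ large enough,*

$$E_2(K,n,M)_p\asymp(n\log M)^{-r/m}.$$

Both statements are proved in Appendix C. If $n^\kappa\le M\le n^A$ for a fixed $A$, both rates are $(n\log n)^{-r/m}$. For smoothness, the agreement up to logarithms found in [1] then becomes an agreement up to constants, at a rate faster than the classical $n^{-r/d}$.

For rotation-invariance, the polynomial advantage of depth disappears. The bound $n^{-r/(d-1)}$ of [7], quoted in [1, Proposition 2], therefore has to be read with $n$ equal to the number of neurons.

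On the other hand, $E_2/E_1\to0$ exactly when $\log M/\log n\to\infty$. In that regime, smoothness alone makes depth necessary.

### B. Localized approximation

Partition $\mathbb I^d$ into the *grid cubes* $A=(k_A+[0,1]^d)/N$, $k_A\in\mathbb Z^d$. Let $\Delta_N$ be the set of their indicator functions. Each has $L_2$ norm $N^{-d/2}$.

The class $\Delta_N$ has only $(2N)^d$ elements, so Theorem 1 cannot give a polynomial lower bound for it. We obtain one by a different argument in Appendix D.

**Theorem 3.** *Let $d\ge2$ and let Assumption 1 hold. There are $c_4,c_5>0$, depending only on $d$ and $\sigma$, such that*

$$E_1(\Delta_N,n,M)_2<c_4N^{-d/2}\quad\Longrightarrow\quad n\ge c_5\frac{N^{(d-1)/(4d+2)}}{\log(MN)}.$$

*Under Assumption 2, for $0<\delta\le1/2$ we have $E_2(\Delta_N,1,(N/\delta)^C)_2\le\delta N^{-d/2}$.*

Table I summarizes the three features.

| Feature | Quantity | One hidden layer | Two hidden layers |
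|---|---|---|---|
| Smooth | Error | $(n\log n)^{-r/d}$ | $(n\log n)^{-r/d}$ |
| Radial and smooth | Error | $(n\log n)^{-r}$ | $(n\log n)^{-r}$ |
| Localized, $d\ge2$ | Free parameters | at least $N^c$ | 1 |

*Table I. Realizing features by structures of sufficiently large polynomial size.*

### C. Remarks and discussions

Theorem 1 concerns the features that a structure can realize. It does not bound the covering number of the structure itself. Indeed, by Lemma 3 below, one shared weight can produce $M^c$ well separated functions close to $\cos(tx_1)$.

Nor can (1) be omitted. As in [12], a Lipschitz $\sigma$ can list finer and finer nets of $U^1_1$ on consecutive intervals. The single neuron $\sigma(x_1+\theta)$ then realizes this class with $\log M=O(1/\varepsilon)$.

The proof of Theorem 1 is unchanged if entries may equal $c\theta_k$ with fixed numbers $|c|\le1$. It therefore covers the signed weight sharing of HashedNets [13]. We do not claim that the exponent in Theorem 3 is sharp, and our upper bounds do not cover $M<n^\kappa$.

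Several ingredients have precedents:

- Counting sign patterns is Warren's method [14], applied to neural nets in [2]. Our addition is to transfer the dependence on shared weights to a test function.
- Gaining a logarithm by reusing a short list of local patterns goes back to Lupanov [15] and, for deep nets, to Yarotsky [5]. Here the patterns are placed by one layer with a fixed structure.
- Storing functions at nested scales, as in Lemma 4, resembles Marcinkiewicz's universal functions [16].
- Appendix D combines the Fourier concentration of ridge functions, used for depth separation in [17], with a form of the untouched-submatrix argument from matrix rigidity [18].

## IV. Conclusion

When fixed and shared weights are available at every depth, the features that need depth change. At polynomial size, one hidden layer matches two for smoothness and rotation-invariance, but not for localized approximation. With a fixed number of free parameters, a second layer saves an exponential in size for every regular feature of polynomial entropy.

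## Appendix A: Proof of Theorem 1

For $N\ge1$, call $\psi(x)=\prod_{i=1}^d\psi_i(x_i)$ an *$N$-test function* if the $\psi_i$ are smooth, possibly complex valued, supported in $\mathbb I$, and

$$\|\psi_i^{(l)}\|_\infty\le N(Nl^2)^l,\qquad l\ge0,$$

where $0^0=1$. We use the standard fact that there are bump functions and cutoff functions whose $l$-th derivatives are bounded by $C(Cl^2)^l$.

**Lemma 1.** *Let Assumption 1 hold. Fix a shallow structure of size $M$ with $n$ free parameters. Let $0<\delta\le1/2$ and $\ell=\log(MN/\delta)$. There are a partition of $[-M,M]^n$ into at most $(CN\ell^4)^n$ cells and a map $s:[-M,M]^n\to\mathbb R^n$ with the following property. For each cell and each $N$-test function $\psi$, some polynomial $P$ of degree at most $C\ell$ satisfies*

$$\Big|\int h_\theta\psi\,dx-P(s(\theta))\Big|\le\delta\qquad\text{on the cell.}$$

*The coefficients of $P$ depend continuously on $\psi$ in the $C^\infty$ topology, and are real if $\psi$ is real.*

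**Proof.** Fix $\theta^0\in[-M,M]^n$. Let $F(s)=\int h_\theta\psi$, where $\theta_j=\theta_j^0e^{s_j}$. We estimate the derivatives of $t\mapsto F(tu)$ for $\|u\|_\infty\le1$ and $0\le t\le1$.

Along this line, a neuron has outer weight $ae^{t\mu_*}$, threshold $be^{t\mu_0}$ and inner weights $w_ie^{t\mu_i}$. Each $\mu$ is zero or a coordinate of $u$, and $|a|,|b|,|w_i|\le M$. Put $\nu_i=\mu_0-\mu_i$ and substitute $x_i=e^{t\nu_i}y_i$. The contribution of the neuron becomes

$$a\int\sigma\big(e^{t\mu_0}(w\cdot y+b)\big)\,e^{t(\mu_*+\sum_i\nu_i)}\prod_{i=1}^d\psi_i(e^{t\nu_i}y_i)\,dy. \tag{4}$$

The integrand vanishes unless $\|y\|_\infty\le e^2$.

With $\mathcal D=z\,d/dz$, the $l$-th derivative of $t\mapsto g(e^{t\nu}z)$ is $\nu^l(\mathcal D^lg)(e^{t\nu}z)$. Moreover,

$$\mathcal D^l=\sum_{j=1}^lS(l,j)\,z^j\frac{d^j}{dz^j},$$

where the Stirling numbers $S(l,j)$ have sum at most $l^l$.

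Let $l\le k$. By (1), the $l$-th derivative of the $\sigma$ factor in (4) is at most $CM(Ck^3)^l$. This includes the case $w\cdot y+b=0$, where that factor is constant. The $l$-th derivative of each $\psi_i$ factor is at most $N(2Nk^3)^l$.

These bounds justify differentiation under the integral, and the same substitution shows that $F$ is smooth. Leibniz's rule and summation over at most $M$ neurons give

$$\Big|\frac{d^k}{dt^k}F(tu)\Big|\le CM^3N^d(C_0Nk^3)^k.$$

Set $\tau=(2C_0Nk^3)^{-1}$, and let $P$ be the Taylor polynomial of $F$ at 0 of degree $k-1$. For $\|s\|_\infty\le\tau$ and a suitable $k\le C\ell$,

$$|F(s)-P(s)|\le CM^3N^d2^{-k}\le\delta/2.$$

It remains to define the cells. Put $\theta_{\min}=c\delta M^{-2}N^{-d}$. Obtain $\tilde\theta$ from $\theta$ by replacing every coordinate of modulus below $\theta_{\min}$ by $\theta_{\min}$. By (2), this changes the integral by at most $\delta/2$.

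Each $\ln|\tilde\theta_j|$ lies in a fixed interval of length at most $C\ell$. Cut this interval into pieces of length at most $\tau$. A cell specifies the sign and the piece for every $\tilde\theta_j$, so there are at most $(C\ell/\tau)^n\le(CN\ell^4)^n$ cells.

In each cell, take one of the vectors $\tilde\theta$ as $\theta^0$, and set $s_j(\theta)=\ln(\tilde\theta_j/\theta_j^0)$. The assertions about the coefficients follow from (4). ∎

The next lemma is Warren's bound, in the form given in [19].

**Lemma 2.** *If $J\ge n$ real polynomials in $n$ variables have degree at most $k\ge1$, they take at most $(8ekJ/n)^n$ sign vectors in $\{-1,0,1\}^J$.*

By repeating polynomials, the weaker bound $(8ekJ)^n$ holds for all $J\ge1$.

**Proof of Theorem 1.** Put $N=\lceil\varepsilon^{-1/\alpha}\rceil$. By rescaling a fixed bump, choose for each grid cube $A$ a nonnegative $CN$-test function $\psi_A$, supported in $A$, with integral 1. Define

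$$Sf=\sum_A\Big(\int f\psi_A\Big)\mathbf 1_A.$$

Since $\psi_A\le CN^d$, the operator $S$ has norm at most $C$ on $L_1$. For $f\in K$,

$$\|f-Sf\|_{L_1}\le CN^d\int_{\|z\|_\infty\le1/N}\|f(\cdot+z)-f\|_{L_1}\,dz\le C\varepsilon.$$

Fix a structure, and for each $f\in K$ a vector $\theta_f$, such that $\|f-h_{\theta_f}\|_{L_1}<\varepsilon$. Apply Lemma 1 with $\delta=\varepsilon$. Let $P_A$ be the polynomial belonging to $\psi_A$ and the cell of $\theta_f$. Since $\|h_{\theta_f}\|_{L_1}\le c_3+1$, we have $|P_A(s(\theta_f))|\le C'N^d$.

Label $f$ by the cell of $\theta_f$ and by the signs at $s(\theta_f)$ of all the polynomials

$$P_A-j\varepsilon,\qquad j\in\mathbb Z,\quad|j|\le C'N^d/\varepsilon+1.$$

If $f$ and $g$ have the same label, then $|\int(h_{\theta_f}-h_{\theta_g})\psi_A|\le3\varepsilon$ for every $A$. Hence $\|S(h_{\theta_f}-h_{\theta_g})\|_{L_1}\le C\varepsilon$. The two estimates for $S$ now give $\|f-g\|_{L_1}\le C\varepsilon$.

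By Lemmas 1 and 2, the number of labels is at most

$$(CN\ell^4)^n(C\ell N^{2d}/\varepsilon)^n,\qquad \ell\le C\log(M/\varepsilon).$$

Taking logarithms completes the proof. ∎

## Appendix B: Dilations and Selectors

Assumption 2 is in force in this appendix. For $X\ge2$, call a function on Euclidean space *$X$-controlled* if it is bounded by $X$ and $X$-Lipschitz. Let $D_i^tx$ denote $x$ with its $i$-th coordinate multiplied by $t$. Put $\iota=1$ for the rectifier type and $\iota=0$ for the sigmoidal type.

**Lemma 3.** *Given $X$, there are $\Lambda,\eta>0$ such that the following holds for every $X$-controlled $G$ on $\mathbb R^d$.*

*(i) For each $i$, a shallow structure of size $X^C$ approximates $\beta G(D_i^tx)$ within $1/X$ on $\mathbb I^d$, for all $|\beta|\le X$ and $0\le t\le X$. Every outer weight is $\eta\beta$ or $-\eta\beta$, every $i$-th inner weight is $\Lambda t$, and all other entries are fixed.*

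*(ii) If $G(0)=0$, the same holds for $\beta t^\iota G(x/t)$ with $1/2\le t\le X$. In this case every threshold is $-\Lambda t$ and all inner weights are fixed.*

**Proof.** In this proof, "polynomial" means bounded by a power of $X$, uniformly in $G$ and $i$. Let $\delta=cX^{-3}$ with $c$ small.

Cut $G$ off outside $[-X,X]^d$ and periodize it. By Jackson's theorem, on $[-X,X]^d$ it is within $\delta$ of a sum of polynomially many terms $a\cos(\omega\cdot x+\phi)$, with $|a|$ and $\|\omega\|$ polynomial. After a perturbation costing another $\delta$, every $1/|\omega_i|$ is polynomial too.

For (i), regard each term as a function of $\omega\cdot x/\omega_i$ and interpolate it piecewise linearly. An extra knot to the left of the range produces the constant term. This gives

$$G(x)=\sum_ja_j(v_j\cdot x+b_j)_++O(\delta),\qquad v_{j,i}=1. \tag{5}$$

For (ii), subtract from each term its value at the origin. This changes the sum by $O(\delta)$. Interpolate on a fine uniform grid containing 0, and reset the values at the two knots adjacent to 0 to zero. The interpolant vanishes near 0, so it is a combination of functions $(\pm\omega\cdot x/b-1)_+$ with $b>0$. Hence

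$$G(x)=\sum_ja_j(v_j\cdot x-1)_++O(\delta). \tag{6}$$

In (5) and (6), the number of terms and all coefficients are polynomial.

Evaluate (5) at $D_i^tx$. Evaluate (6) at $x/t$ and multiply by $t^\iota$. For the rectifier type, replace the rectifiers using

$$|u_+-\Lambda^{-1}\sigma(\Lambda u)|\le c_2/\Lambda,\qquad t(u/t-1)_+=(u-t)_+.$$

For the sigmoidal type, let $T\ge1\ge\tau>0$, $J=\lceil2T/\tau\rceil$ and $\Lambda=JT/\tau$. For $|u|\le T$ and $t\ge1/2$,

$$u_+=\tau\sum_{j=1}^J\sigma(\Lambda u-\Lambda j\tau)+O(\tau),$$

$$(u/t-1)_+=\tau\sum_{j=1}^J\sigma\Big(\frac{\Lambda u}{1+j\tau}-\Lambda t\Big)+O(\tau).$$

Indeed, both formulas hold with the step function in place of $\sigma$. In each sum, all but at most one argument has modulus at least $c\Lambda\tau/T=cJ$, so passing to $\sigma$ costs $O(\tau)$.

For either type, polynomial choices of $\Lambda$, $T$ and $1/\tau$ keep the total replacement error below $\delta$. The inner weights and thresholds now have the required form.

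Finally, round the outer weights to multiples of an inverse polynomial $\eta$, at a cost of $\delta$. Replace a neuron of outer weight $k\eta$ by $|k|$ copies of outer weight $\operatorname{sgn}(k)\eta\beta$. The total error is at most $CX^2\delta\le1/X$. ∎

We call these structures *blocks*, with *gain* $\beta$ and *dilation* $t$. A gain costs two free parameters and a dilation costs one, and either may be fixed. Since $\Lambda$ and $\eta$ do not depend on $G$ or $i$, blocks of the same kind may share a gain or a dilation. Fixing $\beta=t=1$ gives a fixed net approximating $G$.

**Lemma 4.** *Let $f_1,\dots,f_Q$ be $X$-controlled. There is a structure of each of the following kinds that approximates every $f_q$ within $1/X$ on $\mathbb I^d$:*

*(i) one hidden layer, four free parameters, and size $X^{CQ}$;*

*(ii) two hidden layers, one free parameter, and size $(QX)^C$.*

**Proof.** (i) Write $f_q=f_q(0)+\sum_{i=1}^df_{q,i}$, where

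$$f_{q,i}(x)=f_q(0,\dots,0,x_i,\dots,x_d)-f_q(0,\dots,0,0,x_{i+1},\dots,x_d).$$

Then $|f_{q,i}(x)|\le X|x_i|$. Put $\Gamma=12dX^2$. Let $\zeta$ be the even piecewise linear cutoff equal to 1 for $3/\Gamma\le|u|\le1$, and to 0 for $|u|\le2/\Gamma$ or $|u|\ge2$. Set

$$G_i(x)=\sum_{q=1}^Q\Gamma^q\,\zeta(\Gamma^{-q}x_i)\,f_{q,i}\big(D_i^{\Gamma^{-q}}x\big).$$

This function is $X^{CQ}$-controlled. At most one summand is nonzero at each point, so $|G_i(x)|\le X|x_i|$.

The function $\Gamma^{-q}G_i(D_i^{\Gamma^q}x)$ equals $f_{q,i}(x)$ when $3/\Gamma\le|x_i|\le1$. For smaller $|x_i|$, the two differ by at most $6X/\Gamma=1/(2dX)$.

Apply Lemma 3(i), with $X^{CQ}$ in place of $X$, to $G_1,\dots,G_d$. Let the $d$ blocks share the gain $\Gamma^{-q}$ and the dilation $\Gamma^q$. One constant neuron with a free outer weight supplies $f_q(0)$.

(ii) The function

$$F(x,z)=\sum_{q=1}^Q(1-|Qz-q|)_+f_q(x)$$

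is $CQX$-controlled and satisfies $F(x,q/Q)=f_q(x)$.

Put a neuron $\sigma(\theta)$ in the first layer. A fixed affine function $z$ of its output takes every value in $[0,1]$ as $\theta$ ranges over $[-C,C]$. Add fixed nets that approximate $(1-\delta)x_i$ within $\delta=c(QX)^{-2}$, so that their values lie in $\mathbb I$. The second layer is a fixed net approximating $F$ within $1/(2X)$ on $\mathbb I^{d+1}$. Composing the affine maps gives size $(QX)^C$. ∎

We call the structures in Lemma 4 *selectors*. The last lemma describes a smooth function by local patterns.

**Lemma 5.** *Let $N\ge1$ and $Q\ge2$ be integers.*

*(i) The class $U^r_m$ has a uniform $C(\log Q)^{-r/m}$-net of $Q$ functions that are bounded by $C$ and $C\log Q$-Lipschitz on $\mathbb R^m$.*

*(ii) There are functions $u_1,\dots,u_Q$ with the same bounds, vanishing outside $\mathbb I^m$, and at most $CN^m$ functions $\phi_j$, bounded by 1 and $CN$-Lipschitz, with the following property. Every $g\in U^r_m$ is within $C(N^m\log Q)^{-r/m}$ on $\mathbb I^m$ of a sum*

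$$\sum_j\beta_j\phi_j(x)+N^{-r}\sum_{k\in\{-N,\dots,N\}^m}u_{q_k}(Nx-k),\qquad|\beta_j|\le C. \tag{7}$$

**Proof.** The uniform $\varepsilon$-entropy of $U^r_m$ is $O(\varepsilon^{-m/r})$ [20]. Take a corresponding net inside the class, and extend its elements to $\mathbb R^m$ by projection onto the cube. If $r<1$, mollify them at scale $(\log Q)^{-1/m}$. This proves (i).

For (ii), extend $g$ to $\mathbb R^m$ with Hölder norm at most $C$. Let $T_k$ be its Taylor polynomial of degree $r_0$ at $k/N$. By Taylor's theorem,

$$g_k(y):=N^r(g-T_k)((k+y)/N)$$

belongs to $C\cdot U^r_m$. With $\varphi(y)=\prod_i(1-|y_i|)_+$, we have on $\mathbb I^m$

$$g(x)=\sum_k\varphi(Nx-k)\big[T_k(x)+N^{-r}g_k(Nx-k)\big].$$

Take as $\phi_j$ the functions $\varphi(Nx-k)(x-k/N)^\nu$, $|\nu|\le r_0$. Take as $u_q$ the elements of the net in (i), multiplied by $C\varphi$. Since the $\varphi(Nx-k)$ form a partition of unity, the error bound follows. ∎

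## Appendix C: Proofs of Theorem 2, Proposition 1 and Corollary 1

Let $\pi(x)=x$ for $K=U^r_d$, and $\pi(x)=\|x\|^2/d$ for $K=U^r_\diamond$. Then $K=\{g\circ\pi:g\in U^r_m\}$. When $m=1$, the functions in Lemma 5 are constant on each side of $[-2,2]$. Composition with $\pi$ therefore changes their Lipschitz bounds only by a constant factor.

It suffices to prove lower bounds for $p=1$ and upper bounds for $p=\infty$. In the upper bounds we may assume that $M$ is large, since otherwise $n$ is bounded and the zero net suffices.

**Proof of Theorem 2.** *Lower bound.* The class $K$ is regular, and for small $\varepsilon$,

$$\log\mathcal N(\varepsilon,K)\ge c\varepsilon^{-m/r}. \tag{8}$$

For Hölder balls on a cube this is classical [21]; see also [1, Appendix B]. The radial case follows because polar coordinates give $\|g\circ\pi\|_{L_1(\mathbb I^d)}\ge c\|g\|_{L_1[1/(2d),1/d]}$.

Put $\varepsilon=[An\log(n\log M)]^{-r/m}$. If $E_1(K,n,M)_1<\varepsilon$, then (8) and Theorem 1 give

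$$cA\log(n\log M)\le C\big[\log A+\log(n\log M)\big].$$

This is false for a large constant $A$.

*Upper bound.* Let $n_0$ be a large constant and $N=\lfloor(n/n_0)^{1/m}\rfloor$. When $N\ge1$, we realize (7), composed with $\pi$, using at most $CN^m\le n$ free parameters.

*Case 1: $n\le\log M$.* Take $Q=\lfloor\sqrt{\log M}\rfloor$, and let $X$ be a large fixed power of $\log M$.

If $N\ge1$, use one block with a free gain for each $\phi_j$, and one shallow selector for each $k$. If $N=0$, then $n<n_0$, and we apply a single selector to the net in Lemma 5(i).

The size is at most $n(\log M)^{CQ}\le M$. The error is at most $C(n\log\log M)^{-r/m}$. This suffices, because $\log(n\log M)\le2\log\log M$.

*Case 2: $n>\log M$.* Now $N$ is large and $\log(n\log M)\le2\log n$. Take $Q=\lfloor N^{1/8}\rfloor$.

Use one block with a free gain for each $\phi_j$. Do the same for each function $u_q(N\pi(x)-k)$ with $|k_1|\le N^{3/4}$. This costs at most $CN^m+CQN^{m-1/4}\le CN^m$ parameters.

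Divide the remaining indices into at most $CN^{m-1/2}$ *segments*. In a segment, $k_2,\dots,k_m$ are fixed, and $k_1$ runs over at most $\sqrt N$ consecutive integers of one sign. We show that each segment can be realized with $8\sqrt N$ parameters.

Fix an index $k^*$ in the segment and set

$$G_q(x)=u_q(N\pi(x)-k^*).$$

In the smooth case let $G_q^t(x)=G_q(D_1^tx)$. In the radial case let $G_q^t(x)=t^\iota G_q(x/t)$; here $G_q(0)=0$. With $B=\lceil\sqrt N/Q\rceil$, Lemma 3 provides blocks for

$$\sum_{b=1}^{2Q}\sum_{q=1}^Q\sum_{j=1}^B\beta_{b,q}\,G_q^{t_{b,j}}(x). \tag{9}$$

The gain is shared over $j$, and the dilation is shared over $q$. Thus (9) has $4Q^2+2QB\le8\sqrt N$ free parameters.

Given the target, split the segment into batches of at most $B$ indices having the same pattern $q_k$. At most $\sqrt N/B+Q\le2Q$ batches are needed. If batch $b$ has pattern $q$, set $\beta_{b,q}=N^{-r}$. Set all other gains to zero.

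Assign one dilation $t_{b,j}$ to each index $k$ in batch $b$. Put $\lambda=k_1^*/k_1$, so that $|\lambda-1|\le N^{-1/4}$. Choose $t_{b,j}=\lambda$ in the smooth case and $t_{b,j}=\lambda^{-1/2}$ in the radial case. With $y=N\pi(x)-k$, both choices give

$$G_q^{t_{b,j}}(x)=\big(1+O(N^{-1/4})\big)\,u_q(\lambda y_1,y_2,\dots,y_m).$$

This differs from $u_q(y)$ by at most $CN^{-1/4}\log Q$. The difference vanishes unless $\|y\|_\infty\le2$, which for a given $x$ holds for at most $5^m$ indices $k$ in all segments together.

Set every unused dilation to 0 in the smooth case and to $N$ in the radial case. Since $|k_1^*|>2$, the corresponding terms of (9) vanish on $\mathbb I^d$.

The number of blocks is polynomial in $N$. Taking $X$ to be a large fixed power of $N$ makes the sum of their errors at most $N^{-r-1}$, and the size at most $n^\kappa$. The total error is at most

$$CN^{-r}\big[(\log N)^{-r/m}+N^{-1/4}\log N\big]\le C(n\log n)^{-r/m}.$$

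This completes the proof. ∎

**Proof of Proposition 1.** The lower bound follows as above from (3) and (8), with $\varepsilon=(An\log M)^{-r/m}$ and $M\ge n$.

For the upper bound, repeat Case 1 with the selectors of Lemma 4(ii). Take $Q=\lfloor M^c\rfloor$, and let $X$ be a large fixed power of $n\log M$. Realize each $\beta_j\phi_j$ by a selector as well, restricting $\beta_j$ to $Q$ equally spaced values.

Choose $c$ small and then $\kappa$ large. The size is at most $n(QX)^C\le M$, and the error is at most

$$C(n\log M)^{-r/m}+Cn/Q+Cn/X\le C(n\log M)^{-r/m}.\qquad∎$$

**Proof of Corollary 1.** The lower bounds follow from Theorem 1 and (3).

For the upper bounds, choose an $\varepsilon/3$-net inside $K$ with $Q$ elements, where $\log Q\le C\varepsilon^{-\lambda}$. Mollification at scale $c\varepsilon^{1/\alpha}$ moves each element by at most $\varepsilon/3$ in $L_1$ and makes it $\varepsilon^{-C}$-controlled. Lemma 4 then gives

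$$M_1(\varepsilon)\le\varepsilon^{-CQ},\qquad M_2(\varepsilon)\le(Q/\varepsilon)^C.\qquad∎$$

## Appendix D: Proof of Theorem 3

Each $\mathbf 1_A$ is within $\delta N^{-d/2}/2$ in $L_2$ of a $CN\delta^{-2}$-controlled function. The assertion about two hidden layers therefore follows from Lemma 4(ii).

For the lower bound, put $\ell=\log(MN)$ and $\gamma=(d-1)/(4d+2)<1/4$. Suppose that $n<c_5N^\gamma/\ell$, and that one shallow structure contains nets $h_A$ with

$$\|h_A-\mathbf 1_A\|_{L_2}<c_4N^{-d/2}$$

for all grid cubes $A$. Put $\rho=1/(Bn^2)$. We choose the large integer $B=B(d)$ first, and the small constant $c_5$ afterwards. Since $n\ge1$ and

$$N\rho^2\ge\ell^4/(B^2c_5^4), \tag{10}$$

both $N$ and $N\rho$ may be taken as large as we wish.

Let $x^*=(1/2,\dots,1/2)$ and $\chi(x)=\prod_i\chi_0((x_i-1/2)/\rho)$. Here $0\le\chi_0\le1$ is supported in $\mathbb I$, equals 1 on $[-1/2,1/2]$, and satisfies $|\chi_0^{(l)}|\le(Cl^2)^l$. For $\xi\in\Omega:=[1,2]^d$, define

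$$\mathcal Fu(\xi)=N^d\int u(x)\chi(x)e^{-\mathrm iN\xi\cdot x}\,dx.$$

Let $\mathcal A$ be the set of grid cubes contained in $x^*+[-\rho/2,\rho/2]^d$. Then $|\mathcal A|\ge c(\rho N)^d$. For $A\in\mathcal A$,

$$\mathcal F\mathbf 1_A(\xi)=e^{-\mathrm ik_A\cdot\xi}\Phi(\xi),\qquad\Phi(\xi)=\int_{[0,1]^d}e^{-\mathrm i\xi\cdot y}\,dy,$$

and $c_6:=(\sin1)^d\le|\Phi|\le1$ on $\Omega$. Plancherel's theorem gives

$$\int_\Omega|\mathcal F(h_A-\mathbf 1_A)|^2\,d\xi\le(2\pi)^dc_4^2. \tag{11}$$

*Step 1: inactive neurons.* Call a neuron $\sigma(w\cdot x+b)$ *inactive* at $\xi\in\Omega$ if

$$\operatorname{dist}(w,\mathbb R\xi)\ge\rho\|w\|\qquad\text{or}\qquad|w\cdot x^*+b|\ge2\sqrt d\,\rho\|w\|.$$

We claim that then, for every $k\ge1$,

$$|\mathcal F[\sigma(w\cdot x+b)](\xi)|\le CMN^d\Big(\frac{Ck^2}{N\rho^2}\Big)^k. \tag{12}$$

Under the first condition, there is a unit vector $\omega\perp w$ with $|\omega\cdot\xi|\ge\rho$. The neuron is constant along $\omega$, and $|\partial_\omega^k\chi|\le(Ck^2/\rho)^k$. Integrating by parts $k$ times along $\omega$ proves (12).

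Otherwise $w\ne0$, and $|w\cdot x+b|\ge\rho\|w\|$ on the support of $\chi$. By (1), the $l$-th derivative of the neuron in $x_1$ is at most $CM(Cl^2/\rho)^l$ there. Integrating by parts $k$ times in $x_1$ again proves (12).

Take $k=\lceil(d+3)\ell\rceil$. By (10), the ratio in (12) is at most $1/2$. All inactive neurons together therefore contribute at most $CM^3N^d2^{-k}\le C/N$ to $\mathcal Fh_A(\xi)$.

Now put $z(\xi)=(z_0,\dots,z_d)=(-\xi\cdot x^*,\xi_1,\dots,\xi_d)$. Its coordinates have moduli between 1 and $d$. For an active neuron, the vector $v=(b,w)$ equals $\lambda(z(\xi)+O(\rho))$ for some $\lambda\ne0$. Hence all its entries are nonzero, and

$$|v_i/v_j-z_i(\xi)/z_j(\xi)|\le C\rho,\qquad0\le i<j\le d. \tag{13}$$

*Step 2: neurons with at least two free entries in $(b,w)$.* Partition $\Omega$ into $\rho^{-d}$ boxes of side $\rho$. Call a box $\Omega'$ *bad* for $A$ if one of the following holds:

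(a) some neuron of $h_A$ with at least two free entries in $(b,w)$ is active at a point of $\Omega'$;

(b) $\int_{\Omega'}|\mathcal F(h_A-\mathbf 1_A)|^2>4(2\pi)^dc_4^2\rho^d$.

By (11), at most a quarter of the boxes satisfy (b).

In case (a), (13) holds for some $i<j$ with $v_i/v_j$ equal to one of the at most $n^2$ ratios of free parameters of $h_A$. Each function $z_i/z_j$ is Lipschitz on $\Omega$ and has a partial derivative bounded away from zero. For $i\ge1$, differentiate in $\xi_i$. For $i=0$, differentiate in any $\xi_l$ with $l\ne j$, which is possible because $d\ge2$.

By Fubini's theorem, the boxes arising from one ratio and one pair $i<j$ have total volume at most $C\rho$. The boxes satisfying (a) thus have volume at most $Cn^2\rho=C/B\le1/4$.

For each $A$, at least half of the boxes are good. Consequently, one box $\Omega'$ is good for all $A$ in a set $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|\ge|\mathcal A|/2$.

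*Step 3: the remaining neurons.* These have at most one free entry in $(b,w)$. Group them by the position and index of that entry, if any, and by the index of their free outer weight, if any. There are at most $Cn^2$ groups.

Each group sums to $\beta g_t$, where $|\beta|\le M$ and $g_t$ is a shallow structure of size $M$ with at most one free parameter $t$. The structure $g$ does not depend on $A$.

The functions $N^d\chi(x)e^{-\mathrm iN\xi\cdot x}$ are $CN$-test functions. Apply Lemma 1 to each group, with one parameter and $\delta=(MN)^{-2}$. There are at most $CN\ell^4$ cells, and each polynomial has at most $C\ell$ coefficients. These coefficients are continuous functions of $\xi$.

Let $V\subset L_2(\Omega')$ be the span of all the coefficients, over all groups and cells. Then $V$ does not depend on $A$, and

$$\dim V\le Cn^2N\ell^5. \tag{14}$$

The contribution of the remaining neurons to $\mathcal Fh_A$ is uniformly within $Cn^2M\delta\le C/N$ of an element of $V$.

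*Step 4: counting dimensions.* For $A\in\mathcal A'$, let $e_A=\rho^{-d/2}\mathcal F\mathbf 1_A|_{\Omega'}$. In $L_2(\Omega')$ we have $\|e_A\|\ge c_6$. Steps 1–3 give

$$\operatorname{dist}(e_A,V)\le2(2\pi)^{d/2}c_4+C/N\le c_6/2$$

for small $c_4$ and large $N$. The orthogonal projection of $e_A$ onto $V$ therefore has squared norm at least $3c_6^2/4$.

The vectors $k_A$ are distinct points of $\mathbb Z^d$. By Bessel's inequality on a cube of side $2\pi$ containing $\Omega'$, every unit vector $u\in L_2(\Omega')$ satisfies

$$\sum_{A\in\mathcal A'}|\langle e_A,u\rangle|^2\le(2\pi/\rho)^d.$$

Summing over an orthonormal basis of $V$ gives $c(\rho N)^d\le(2\pi/\rho)^d\dim V$. Together with (14), this yields

$$N^{d-1}\le Cn^{4d+2}\ell^5\le C(n\ell)^{4d+2}\le Cc_5^{4d+2}N^{d-1}.$$

This is a contradiction for small $c_5$, and completes the proof of Theorem 3. ∎

## References

[1] Z.-C. Guo, L. Shi and S.-B. Lin. Realizing data features by deep nets. arXiv:1901.00130, 2019.

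[2] V. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. Adv. Comput. Math., vol. 13, pp. 79–103, 2000.

[3] G. Petrova and P. Wojtaszczyk. Neural networks: deep, shallow, or in between? arXiv:2310.07190, 2023.

[4] W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

[5] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, vol. 94, pp. 103–114, 2017.

[6] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[7] C. K. Chui, S.-B. Lin and D.-X. Zhou. Deep neural networks for rotation-invariance approximation and learning. arXiv:1904.01814, 2019.

[8] C. K. Chui, X. Li and H. N. Mhaskar. Neural networks for localized approximation. Math. Comput., vol. 63, pp. 607–623, 1994.

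[9] Z. Shen, H. Yang and S. Zhang. Deep network approximation in terms of intrinsic parameters. ICML, 2022. arXiv:2111.07964.

[10] S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

[11] E. Liang and M. Chen. How much can loops replace parameters? Sharp parameter–computation frontiers for looped neural networks. arXiv:2612.29078, 2026.

[12] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. Neurocomputing, vol. 25, pp. 81–91, 1999.

[13] W. Chen, J. T. Wilson, S. Tyree, K. Q. Weinberger and Y. Chen. Compressing neural networks with the hashing trick. ICML, 2015.

[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., vol. 133, pp. 167–178, 1968.

[15] O. B. Lupanov. A method of circuit synthesis. Izv. VUZ Radiofizika, vol. 1, pp. 120–140, 1958.

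[16] J. Marcinkiewicz. Sur les nombres dérivés. Fund. Math., vol. 24, pp. 305–308, 1935.

[17] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[18] M. A. Shokrollahi, D. A. Spielman and V. Stemann. A remark on matrix rigidity. Inform. Process. Lett., vol. 64, pp. 283–285, 1997.

[19] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, vol. 18, pp. 131–148, 1995.

[20] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, vol. 14, no. 2, pp. 3–86, 1959.

[21] G. F. Clements. Entropies of several sets of real valued functions. Pacific J. Math., vol. 13, pp. 1085–1095, 1963.
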